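\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Bounded barrier functions without infeasible Pontryagin extremals\\ for two classes of Nonlinear Model Predictive Control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pontryagin-based Nonlinear Model Predictive Control solves a boundary value problem whose solutions need not be even local minimizers. If a state constraint is replaced by a Gaussian penalty, some solutions can cross the forbidden set however high the penalty is. We construct, for any fixed horizon and a free terminal state, a smooth bounded penalty on the state alone for which, at sufficient height, \emph{every} solution starting in a specified safe set is feasible. Under fast sampling, the closed loop then satisfies the constraints forever, whichever solution is used at each step. Two classes of control-affine plants with hard input bounds are covered. In the first, near a compact constraint boundary, the plant can stop without saturating, has at least two independent inputs, and the constraint has relative degree one. The obstacles may have any topology. In the second, a smooth backup feedback has a compact global attractor on which no input can cross the boundary outwards. This class includes torque-limited robot arms that start from states where braking is safe. Counterexamples mark the limits of the results.
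\end{abstract}

\section{INTRODUCTION}

Nonlinear Model Predictive Control (NMPC) is used largely because it handles constraints. Its guarantees usually concern a minimizer of an optimal control problem (OCP). Indirect implementations \cite{ohtsuka} compute something weaker: a solution of the Two-Point Boundary Value Problem (TPBVP) given by Pontryagin's principle \cite{pontryagin}. Such a solution, called an extremal, can be a saddle point with a very high cost.

Pagone, Boggio, Novara, Proskurnikov and Calafiore \cite{pagone} treat a non-convex constraint $C(x)\le0$ in this setting by adding a Gaussian function of $C(x)$ to the running cost. Since the penalty depends only on the state, the explicit saturated control law is unchanged. Since it is finite, the TPBVP is defined everywhere and the solver can start from any guess. The remaining question is whether the solution returned is feasible.

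Singular barriers \cite{malisani16,malisani23} keep solutions in the interior, but are undefined on infeasible trajectories. This difficulty motivated the relaxed barrier of \cite{hauser}. Changes of variables \cite{graichen} and control barrier constraints \cite{ames} enforce feasibility by altering the dynamics or the control law. For finite penalties, minimizers are shown to avoid obstacles by comparing their cost with that of a feasible trajectory \cite{goodman}, an argument that says nothing about other extremals. Exact penalty theory \cite{dolgopolik} does reach stationary points, under conditions ensuring that a constraint violation can be decreased. However, a smooth constraint function has a critical point inside every bounded obstacle, and there no input decreases it to first order. The guarantees for stationary points in \cite{westenbroek} concern problems without state constraints.

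The difficulty is real. Proposition~\ref{gauss} gives an extremal that crosses the center of a disc for every Gaussian penalty and for every finite nondecreasing function of $C$. This suggests that a finite barrier always admits an extremal passing over its top. We show that it need not. For a fixed horizon and a free terminal state, we construct smooth bounded state barriers for which all extremals, and all fast-sampled closed-loop trajectories, from a specified set are feasible. There are two cases.

i) In a compact layer along the boundary, the plant can stop with an interior input, has at least two independent inputs, and the constraint has relative degree one (Theorem~\ref{main1}). The plant may be nonholonomic and the obstacles may have any topology. The barrier varies only in the layer, which may be arbitrarily thin.

ii) A smooth backup feedback has a compact global attractor on which all velocities at the boundary point inwards (Theorem~\ref{main2}). This covers constraints of higher relative degree, such as obstacles for a torque-limited robot arm.

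To our knowledge, no earlier result makes all extremals feasible with a bounded state penalty in the presence of bounded obstacles.

The proofs combine two facts. First, an extremal cannot climb appreciably on an exponential barrier, as long as it stays where descent is possible. This estimate adapts the inward-pointing argument used for normality of multipliers \cite{soner,rampazzo} and Gamkrelidze's splitting of the co-state \cite[Ch.~VI]{pontryagin}. Second, the slope of a barrier can be corrugated so that every short path down it must climb somewhere. Here we borrow the oscillating corrections of Nash \cite{nash} and the labyrinths of minimal surface theory \cite{nadirashvili}. Backup feedbacks are familiar from safety filters \cite{gurriet}.

Section~\ref{frame} describes the scheme, and Section~\ref{barriers} proves the two facts. Section~\ref{closed} contains the main theorems. Examples and counterexamples are in Section~\ref{examples}, and Section~\ref{concl} concludes.

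\section{NMPC Framework}\label{frame}

The plant and its constraints are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad u\in U\subset\mathbb R^{n_u},\qquad C(x)\le0,
\end{equation}
with $x\in\mathbb R^{n}$. Except in Proposition~\ref{degree}, some coordinates may be angles, taken modulo $2\pi$. Smooth means $\mathcal C^\infty$. For a horizon $T_p>0$, a barrier $k\ge0$ and a height $a>0$, the performance index is
\begin{equation}\label{cost}
J=\int_0^{T_p}\bigl(q(x)+u^T\mathbf Ru+a\,k(x)\bigr)\,\mathrm dt+F(x(T_p)).
\end{equation}
We call $(q,\mathbf R,F)$ the \emph{cost}. In \cite{pagone}, $q$ and $F$ are quadratic tracking errors.

\begin{assumption}\label{standing}
The functions $f,g,C$ are smooth, $q,F$ are $\mathcal C^1$, and $\mathbf R$ is positive definite. The set $U$ is nonempty, compact and convex. No trajectory with inputs in $U$ escapes to infinity in finite forward time.
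\end{assumption}

Assumption~\ref{standing} holds throughout. It implies that the states reachable from a compact set within a given time form a bounded set \cite[Prop.~5.1]{lsw}.

\subsection{Pontryagin-based Solution}

\begin{definition}
An \emph{extremal} from $x_0$ is any solution on $[0,T_p]$ of
\begin{equation}\label{bvp}
\begin{aligned}
\dot x&=f(x)+g(x)u, & x(0)&=x_0,\\
\dot\lambda&=-\nabla q-a\nabla k-\bigl[\partial_x(f+gu)\bigr]^T\lambda,\qquad & \lambda(T_p)&=\nabla F(x(T_p)),
\end{aligned}
\end{equation}
where
\begin{equation}\label{law}
u=\arg\min_{v\in U}\ \bigl(v^T\mathbf Rv+\lambda\cdot g(x)v\bigr).
\end{equation}
\end{definition}

For a box $U$ and diagonal $\mathbf R$, \eqref{law} is the saturation of $-\frac12\mathbf R^{-1}g^T\lambda$. An extremal exists from every $x_0$. Indeed, \eqref{cost} has a minimizer by the direct method, and the minimizer satisfies \eqref{bvp}--\eqref{law} because the terminal state is free. The minimized Hamiltonian
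\begin{equation}\label{ham}
H=q(x)+a\,k(x)+\min_{v\in U}\bigl(v^T\mathbf Rv+\lambda\cdot(f(x)+g(x)v)\bigr)
\end{equation}
is $\mathcal C^1$, since the minimizer is unique, and is constant along each extremal.

\begin{definition}
A \emph{closed-loop trajectory} with sampling time $T_S$ is obtained by choosing, at each time $jT_S$, any extremal from the current state, and holding its first input value $u(0)$ until time $(j+1)T_S$. Successive choices may be unrelated.
\end{definition}

\begin{definition}\label{safe}
\textbf{Safe Barrier.} Fix $T_p$ and a set $S\subset\{C<0\}$. A smooth bounded function $k\ge0$ is \emph{safe on $S$} if there is $\bar T_S>0$ with the following property. For every cost there is $a_0$ such that, for all $a\ge a_0$:\\
(i) every extremal from a point of $S$ satisfies $C(x(t))<0$ on $[0,T_p]$;\\
(ii) if $T_S\le\bar T_S$, every closed-loop trajectory from $S$ remains in $S$ for all $t\ge0$.
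\end{definition}

The input constraint always holds, by \eqref{law}. Only the height $a_0$ may depend on the cost.

\subsection{Failure of the Usual Penalties}

\begin{proposition}\label{gauss}
Let $\dot x=u$, $|u|\le1$, $C=1-|x|^2$ and $T_p=4$. Let $\mathbf R=\mathbf I$, $q=Q|x-3e_1|^2$ and $F=P|x-3e_1|^2$, with $Q\ge0$ and $P\ge1$. Suppose that $k$ is $\mathcal C^1$ and that, on the segment $[-2e_1,2e_1]$, $\nabla k$ is parallel to $e_1$ and $k\ge k(2e_1)$. Then the infeasible trajectory $x(t)=(t-2)e_1$ is an extremal for every $a>0$.
\end{proposition}

\begin{proof}
Along this trajectory the co-state is $\lambda_1e_1$, where
\[
\lambda_1(t)=-2P+2Q\int_t^4(s-5)\,\mathrm ds+a\bigl(k(2e_1)-k(x(t))\bigr)\le-2 .
\]
Hence \eqref{law} gives $u=e_1$.
\end{proof}

The proposition applies to $k=\exp(-bC^2)$ for every $b>0$. It also applies to every finite nondecreasing $\mathcal C^1$ function of $C$, including relaxed logarithmic barriers.

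\section{Barrier Functions for the Constrained OCP}\label{barriers}

\subsection{Exponential Barriers}

\begin{definition}
Let $b\ge4$. A smooth function $\psi$ is a \emph{descent function up to level $b$} if the band $\mathcal B=\{0\le\psi\le b\}$ is compact and
\[
\min_{u\in U}\nabla\psi(x)\cdot\bigl(f(x)+g(x)u\bigr)<0\qquad\text{for all }x\in\mathcal B .
\]
\end{definition}

For each $\beta\ge1$, fix a smooth nondecreasing function $\kappa_\beta$ that vanishes on $(-\infty,0]$, equals $e^{\beta s}$ on $[1,b]$, and is constant on $[b+1,\infty)$. On $[0,1]$, take it to be $e^{\beta s}$ times a nondecreasing cutoff. Then
\begin{equation}\label{steep}
\kappa_\beta'\ge\beta\kappa_\beta\quad\text{on }(-\infty,b].
\end{equation}
All our barriers have the form $k=\kappa_\beta(\psi)$, so they are smooth and bounded.

\begin{proposition}\label{noclimb}
\textbf{Extremals Do Not Climb.} Let $\psi$ be a descent function up to level $b$, and let $\eta\in(0,1]$. There are $\beta\ge1$ and $\gamma>0$, and for every cost there is $a_0$, such that the following holds for $k=\kappa_\beta(\psi)$ and $a\ge a_0$. Suppose that an extremal satisfies
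\[
\psi(x(t_0))\ge1,\qquad \psi(x(t))\le b\quad\text{for all }t\in[t_0,T_p].
\]
Then:\\
(i) $\psi(x(t))<\psi(x(t_0))+\eta$ for all $t\in[t_0,T_p]$;\\
(ii) if $t_0=0$, then $\nabla\psi(x(0))\cdot\dot x(0)\le-\gamma$.
\end{proposition}

\begin{proof}
We work on $[t_0,T_p]$. There the state lies in a fixed compact set, namely the closure of the set reachable from $\mathcal B$ within time $T_p$. The letter $c$ denotes constants that depend only on the plant, $\psi$, $b$ and $T_p$. The letter $c_0$ denotes constants that may also depend on the cost. Neither depends on $a$, $\beta$, $t_0$ or the extremal. Put
\[
w=a\kappa_\beta(\psi(x)),\qquad \nu=a\kappa_\beta'(\psi(x)),\qquad
N(t)=\int_t^{T_p}\nu,\qquad I(t)=\int_t^{T_p}|\lambda|,
\]
and $w_0=w(t_0)$. Then $w_0\ge a$, and $\nu\ge\beta w\ge0$ by \eqref{steep}.

\medskip\noindent\textbf{Part 1: A one-sided bound from the Hamiltonian}\\
Since $U$ is convex, a partition of unity gives a smooth $U$-valued feedback $\bar u$ with $\nabla\psi\cdot(f+g\bar u)<0$ on $\mathcal B$. Choose a smooth compactly supported function $\theta\ge0$ such that
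\[
Z=-\theta\,(f+g\bar u)\qquad\text{satisfies}\qquad\nabla\psi\cdot Z=1\ \text{ on }\mathcal B .
\]
Evaluating \eqref{ham} at $T_p$ gives $H\ge-c_0$. Taking $v=\bar u(x)$ in \eqref{ham} gives $H\le c_0+w+\lambda\cdot(f+g\bar u)$. Hence $m=\lambda\cdot Z(x)$ satisfies
\begin{equation}\label{mbound}
m\le c_0+cw .
\end{equation}

\medskip\noindent\textbf{Part 2: Splitting of the co-state}\\
Let $\mu=\lambda-m\nabla\psi(x)$. By \eqref{bvp}, $|\dot\lambda+\nu\nabla\psi|\le c_0+c|\lambda|$. Whenever $\nu\ne0$, the state is in $\mathcal B$, so $\nabla\psi\cdot Z=1$. The terms containing $\nu$ therefore cancel in $\dot\mu$, and
\[
|\dot m+\nu|+|\dot\mu|\le c_0+c|\lambda| .
\]
Integrating backwards from $T_p$, where $|\lambda|\le c_0$, we obtain
\begin{equation}\label{split}
|m-N|+|\lambda-N\nabla\psi(x)|\le c_0+cI .
\end{equation}
Since $N\ge0$, inequalities \eqref{mbound} and \eqref{split} give
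\begin{equation}\label{Nbound}
N+|\lambda|\le c_0+cw+cI .
\end{equation}

\medskip\noindent\textbf{Part 3: Absorption}\\
We have $-\dot I=|\lambda|$ and $I(T_p)=0$. By \eqref{Nbound} and Gronwall's inequality,
\[
I(t_0)\le c_0+c\int_{t_0}^{T_p}w\le c_0+\frac c\beta N(t_0).
\]
Insert this in \eqref{Nbound} at $t_0$, and take $\beta$ so large that the coefficient of $N(t_0)$ on the right is at most $1/2$. This yields
\begin{equation}\label{absorbed}
N(t_0)\le c_0+cw_0,\qquad I(t_0)+\int_{t_0}^{T_p}w\le c_0+\frac c\beta w_0 .
\end{equation}
Moreover $|\dot w|\le c\nu$. For $a\ge c_0$ we conclude that
\begin{equation}\label{c1}
N(t_0)\le c_1w_0,\qquad w(t)\le c_1w_0\quad\text{on }[t_0,T_p],
\end{equation}
where $c_1\ge1$ is independent of $a$, $\beta$ and the cost.

\medskip\noindent\textbf{Part 4: Proof of the two claims}\\
Since $\kappa_\beta(s)=e^{\beta s}$ on $[1,b]$, \eqref{c1} implies $\psi(x(t))\le\psi(x(t_0))+\beta^{-1}\log c_1$. This proves (i) for $\beta>\eta^{-1}\log c_1$.

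Now let $t_0=0$. Averaging \eqref{ham} over $[0,T_p]$ and using \eqref{absorbed} gives $H\le c_0+cw_0/\beta$. At time $0$ we have $\lambda\cdot\dot x\le H-w_0+c_0$. Together with \eqref{split} and \eqref{absorbed}, this gives
\[
N(0)\,\nabla\psi(x(0))\cdot\dot x(0)\le-w_0+c_0+\frac c\beta w_0\le-\frac{w_0}2
\]
for $\beta\ge4c$ and $a\ge4c_0$. Since $0\le N(0)\le c_1w_0$, claim (ii) holds with $\gamma=1/(2c_1)$.
\end{proof}

\subsection{Corrugated Barriers}

Proposition~\ref{noclimb} constrains an extremal only after its last visit above level $b$. It does not by itself exclude one that passes over the top of the barrier and comes down again. The next construction makes that final descent impossible.

\begin{proposition}\label{corr}
\textbf{Corrugation.} Let $y$ be a smooth function such that $\mathcal Z=\{4\le y\le5\}$ is compact. Suppose that $g^T\nabla y\ne0$ and $\operatorname{rank}g\ge2$ on $\mathcal Z$. For every $L>0$ there are a smooth function $\psi$ and $\eta\in(0,1/2]$ such that:\\
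(i) $\psi=y$ outside $\{4<y<5\}$, and $|\psi-y|\le1/2$ everywhere;\\
(ii) $g^T\nabla\psi\ne0$ on $\mathcal Z$;\\
(iii) every path $x(\cdot)$ in $\mathcal Z$ of length at most $L$ that goes from $\{y=5\}$ to $\{y=4\}$ has times $t<t'$ with $\psi(x(t'))\ge\psi(x(t))+\eta$.
\end{proposition}

\begin{proof}

\noindent\textbf{Part 1: Construction}\\
At each point of $\mathcal Z$, some row of $g$ is linearly independent of $\nabla y^Tg$. By compactness, there are $\rho>0$ and balls $B(x_j,\rho)$, $j=1,\dots,n_1$, which cover $\mathcal Z$ and have the following property. On $B(x_j,4\rho)$ there is a coordinate function $\sigma_j$ such that $g^T\nabla\sigma_j$ and $g^T\nabla y$ are linearly independent.

Divide $[4,5]$ into $n_2>L/\rho$ equal blocks. Divide block $i$ into $n_1$ equal intervals $\Delta_{ij}$. Let $\Delta'_{ij}$ be the closed middle third of $\Delta_{ij}$, and let $h=1/(3n_1n_2)$ be its length. Define the plates
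\[
\mathcal P_{ij}=\bar B(x_j,2\rho)\cap\{y\in\Delta'_{ij}\}.
\]
Choose smooth functions $\chi_{ij}$ with values in $[0,1]$, equal to $1$ on $\mathcal P_{ij}$, and with compact support in $B(x_j,3\rho)\cap\{y\in\operatorname{int}\Delta_{ij}\}$. These supports are pairwise disjoint. Set
\begin{equation}\label{psi}
\phi_j=\sigma_j-\frac{1+\rho}{h}\,y,\qquad
\psi=y+\eta\sum_{i,j}\chi_{ij}\sin(\omega\phi_j).
\end{equation}
We choose $\eta\le1/2$ first and $\omega$ afterwards. Property (i) is immediate.

\medskip\noindent\textbf{Part 2: Choice of the amplitude}\\
The vectors $g^T\nabla y$ and $g^T\nabla\phi_j$ are independent on $B(x_j,4\rho)$. So this ball carries a smooth vector field $Y_j$, with values in the range of $g$, such that $\nabla y\cdot Y_j=1$ and $\nabla\phi_j\cdot Y_j=0$. Take $\eta$ so small that $\eta|\nabla\chi_{ij}\cdot Y_j|\le1/2$ for all $i,j$. On the support of $\chi_{ij}$,
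\[
\nabla\psi\cdot Y_j=1+\eta\,(\nabla\chi_{ij}\cdot Y_j)\sin(\omega\phi_j)\ge\tfrac12 .
\]
Outside the supports, $\nabla\psi=\nabla y$. Thus (ii) holds for every $\omega$.

\medskip\noindent\textbf{Part 3: Choice of the frequency}\\
A path as in (iii) crosses the $n_2$ blocks downwards during non-overlapping time intervals. One crossing, say that of block $i$, has length less than $\rho$, and so lies in some ball $B(x_j,2\rho)$. It contains an arc in $\mathcal P_{ij}$ along which $y$ goes from the top to the bottom of $\Delta'_{ij}$. Between the ends of this arc, $\sigma_j$ changes by at most $\rho$, so $\phi_j$ increases by at least $1$.

Consequently $\sin(\omega\phi_j)$ passes from $-1$ to $1$ on at least $\omega/(2\pi)-2$ disjoint subarcs. One of them has length at most $\rho/(\omega/(2\pi)-2)$. Fix $\omega>4\pi$ so large that this bound times $\max_{\mathcal Z}|\nabla y|$ is at most $\eta$. Between the ends of that subarc, $\psi$ increases by at least $2\eta-\eta=\eta$.
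\end{proof}

\section{Open-loop and Closed-loop Constraint Satisfaction}\label{closed}

Both theorems use the following consequence of Proposition~\ref{noclimb}.

\begin{proposition}\label{loop}
Let $\psi$, $k$, $\gamma$ and $a\ge a_0$ be as in Proposition~\ref{noclimb}. Suppose that no extremal from $\{\psi\le2\}$ reaches level $b$. Then all these extremals remain in $\{\psi<3\}$. Moreover, $\{\psi\le2\}$ is invariant for all closed-loop trajectories with $T_S\le\bar T_S$, where $\bar T_S>0$ is independent of $a$ and of the cost.
\end{proposition}

\begin{proof}
If such an extremal meets level $2$, apply Proposition~\ref{noclimb}(i) at the first time it does so. This proves the first claim.

The set $\{1\le\psi\le3\}\times U$ is compact. We can therefore choose $\bar T_S$ so that every constant-input arc of duration at most $\bar T_S$ that meets $\{\psi=2\}$ has two properties: it lies in $\{1\le\psi\le3\}$, and $\frac{\mathrm d}{\mathrm dt}\psi(x)$ varies by less than $\gamma$ along it. Consider a closed-loop sampling interval that starts in $\{\psi\le2\}$ and meets level $2$. By Proposition~\ref{noclimb}(ii), $\frac{\mathrm d}{\mathrm dt}\psi(x)\le-\gamma$ at its start. Hence $\psi$ decreases throughout the interval and never exceeds $2$.
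\end{proof}

\subsection{Constraints of Relative Degree One}

\begin{assumption}\label{stop}
For some $d>0$, the layer $\mathcal L=\{-d\le C\le0\}$ is nonempty and compact, and at every $x\in\mathcal L$:\\
(a) $f(x)+g(x)u_s=0$ for some $u_s\in\operatorname{int}U$;\\
(b) $g(x)^T\nabla C(x)\ne0$;\\
(c) $\operatorname{rank}g(x)\ge2$.
\end{assumption}

The assumption concerns only the layer. If it holds for one $d$, it holds for every smaller $d$ for which the layer is nonempty.

\begin{theorem}\label{main1}
\textbf{Safe Barrier in a Thin Layer.} Let Assumptions~\ref{standing} and \ref{stop} hold. For every $T_p>0$ there is a barrier $k$ that vanishes on $\{C\le-d\}$, is constant on $\{C\ge0\}$, and is safe on $S=\{C\le-5d/7\}$.
\end{theorem}

\begin{proof}

\noindent\textbf{Part 1: The barrier}\\
Put $y=7(1+C/d)$, so that $\mathcal L=\{0\le y\le7\}$ and $S=\{y\le2\}$. Let $\psi$ and $\eta$ be given by Proposition~\ref{corr} with
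\[
L=T_p\max_{\mathcal L\times U}|f+gu| .
\]
Where $\psi\ne y$, both functions take values in $[3.5,5.5]$. In particular, $S=\{\psi\le2\}$, and $\{0\le\psi\le6\}$ is a compact subset of $\mathcal L$. At each of its points, the input $u_s-\delta g^T\nabla\psi$ is admissible for small $\delta>0$ and gives $\frac{\mathrm d}{\mathrm dt}\psi=-\delta|g^T\nabla\psi|^2<0$. Thus $\psi$ is a descent function up to level $b=6$.

Take $k=\kappa_\beta(\psi)$ from Proposition~\ref{noclimb}, with the above $\eta$. It vanishes where $y\le0$ and is constant where $y\ge7$. Since $\{\psi<3\}\subset\{C<0\}$, Proposition~\ref{loop} reduces the theorem to showing that, for large $a$, no extremal from $S$ reaches level $6$. Suppose that one does.

\medskip\noindent\textbf{Part 2: The extremal must come down}\\
At some time the extremal is at level $2$, and so in $\mathcal L$. Taking $v=u_s$ in \eqref{ham} at that time removes the co-state and gives $H\le c_0+ae^{2\beta}$. The terminal state is reachable from $\mathcal L$ within time $T_p$, so the terminal condition gives $H\ge a\,k(x(T_p))-c_0$. Here $c_0$ is independent of $a$ and of the extremal. Increase $a_0$ so that $a_0(e^{3\beta}-e^{2\beta})>2c_0$. Then $k(x(T_p))<e^{3\beta}$, that is, $\psi(x(T_p))<3$.

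\medskip\noindent\textbf{Part 3: The extremal cannot come down}\\
Let $t_1$ be the last time at which $\psi(x)=6$. On $[t_1,T_p]$ we have $\psi(x)\le6$, and $y$ passes from $6$ to a value below $3$. This part of the extremal contains a path in $\mathcal Z$ from $\{y=5\}$ to $\{y=4\}$, of length at most $L$. By Proposition~\ref{corr}(iii), there are times $t_1<t<t'$ with
\[
\psi(x(t))\ge3.5,\qquad\psi(x(t'))\ge\psi(x(t))+\eta .
\]
This contradicts Proposition~\ref{noclimb}(i) with $t_0=t$.
\end{proof}

\subsection{Constraints of Higher Relative Degree}

When the input does not act directly on $\dot C$, feasible states can be committed to a collision. The set of initial states must then depend on the dynamics.

\begin{assumption}\label{backup}
There are a smooth feedback $u_b$ with values in $U$ and a compact set $\mathcal A$, globally asymptotically stable for $\dot x=f+gu_b$, such that
\begin{equation}\label{inward}
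\nabla C(x)\cdot\bigl(f(x)+g(x)u\bigr)<0\qquad\text{for all }u\in U
\end{equation}
at every $x\in\mathcal A\cap\{C=0\}$.
\end{assumption}

The set $\mathcal A$ need not be feasible. It may contain equilibria inside the obstacles, together with the trajectories that leave them. Section~\ref{robots} verifies the assumption for robot arms.

\begin{theorem}\label{main2}
\textbf{Safe Barrier from a Backup Feedback.} Let Assumptions~\ref{standing} and \ref{backup} hold. Let $K$ be a compact set of states whose trajectories under $u_b$ remain in $\{C<0\}$. For every $T_p>0$ there is a barrier $k$ that vanishes near $K$ and is safe on a set $S\supset K$.
\end{theorem}

\begin{proof}

\noindent\textbf{Part 1: An invariant set}\\
Let $\Phi_t$ be the flow of $f+gu_b$. Let $\mathcal A'$ be a compact neighborhood of $\mathcal A$, and put
\[
\mathcal N=\bigcup_{t\ge0}\Phi_t(K\cup\mathcal A').
\]
A compact globally asymptotically stable set attracts compact sets uniformly. Hence the union can be restricted to a bounded time interval, and $\mathcal N$ is compact and forward invariant. Trajectories from $K$ do not meet $\{C=0\}$. By stability, trajectories from $\mathcal A'$ stay as close to $\mathcal A$ as we wish if $\mathcal A'$ is small. We fix $\mathcal A'$ so small that \eqref{inward} holds on $\mathcal N\cap\{C=0\}$.

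\medskip\noindent\textbf{Part 2: A descent function}\\
Choose a smooth function $\alpha\ge0$ whose zero set is $\mathcal N$ and which satisfies $\alpha\ge|f+gu_b|$ outside a compact neighborhood of $\mathcal N$. As in the classical converse Lyapunov theorems, let
\[
V(x)=\int_0^\infty\alpha(\Phi_t(x))\,\mathrm dt .
\]
Locally in $x$, the integrand vanishes after a fixed time, so $V$ is smooth. Its zero set is $\mathcal N$, and $\nabla V\cdot(f+gu_b)=-\alpha$. It is at least the distance to the compact neighborhood just mentioned, so its sublevel sets are compact.

Choose $\delta>0$ such that \eqref{inward} holds on $\{V\le4\delta\}\cap\{C=0\}$, and put $\psi=V/\delta-1$. Choose $b\ge4$ larger than the supremum of $\psi$ over all states reachable from $\{\psi\le2\}$ within time $T_p$. Then $\psi$ is a descent function up to level $b$.

\medskip\noindent\textbf{Part 3: Safety}\\
Take $k=\kappa_\beta(\psi)$ from Proposition~\ref{noclimb} with $\eta=1$. It vanishes on $\{V\le\delta\}$, which is a neighborhood of $K$. Proposition~\ref{loop} applies by the choice of $b$. Thus extremals from $\{\psi\le2\}$ remain in $\{V<4\delta\}$, and closed-loop trajectories from $\{\psi\le2\}$ remain in that set. By \eqref{inward}, no trajectory contained in $\{V\le4\delta\}$ can pass from $C<0$ to $C=0$. Hence $k$ is safe on $S=\{\psi\le2\}\cap\{C<0\}$.
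\end{proof}

\begin{remark}
The proofs use the terminal condition in \eqref{bvp} only to bound $|\lambda(T_p)|$. Both theorems therefore also hold for an unfinished shooting iteration with $|\lambda(T_p)-\nabla F(x(T_p))|\le r$, for any fixed $r$. The height $a_0$ then depends on $r$.
\end{remark}

\begin{remark}
The reference may move. Suppose that $q$ and $F$ depend on time, that $q$ is $\mathcal C^1$ in $(t,x)$, and that $q,\partial_tq,\nabla q,\nabla F$ are bounded on compact sets of states, uniformly in time. Since $\dot H=\partial_tq$, the Hamiltonian varies by at most $c_0$ on the intervals used above. All estimates remain valid.
\end{remark}

\section{EXAMPLES AND COUNTEREXAMPLES}\label{examples}

\subsection{Populations and Wheeled Vehicles}

In logarithmic coordinates, the Lotka--Volterra model of \cite{pagone} has $g=\mathbf I$. Assumption~\ref{stop} holds for a circular obstacle in the positive quadrant whenever the input bounds exceed the absolute natural growth rates along the circle. The numerical bound on the prey input in \cite{pagone} falls somewhat short of this condition.

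For a planar plant with invertible $g$ and a circular obstacle, with $y$ a function of the radius, \eqref{psi} can be replaced by a single spiral:
\[
\psi=y+\eta\,\chi(y)\sin(\vartheta-\omega y).
\]
Here $\vartheta$ is the polar angle about the center. The cutoff $\chi$ is supported in $(4,5)$ and equals $1$ on the middle third, and $\eta\le1/2$ satisfies $\eta|\chi'|\le1/2$. Then $(\partial_y+\omega\partial_\vartheta)\psi\ge1/2$. Along a path of length at most $L$, the phase increases by $\omega/3-O(L)$ across the middle third. The last step in the proof of Proposition~\ref{corr} therefore applies for large $\omega$.

Consider next the unicycle $\dot p=u_1e(\vartheta)$, $\dot\vartheta=u_2$, where $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $0\in\operatorname{int}U$. Constrain a point off the axle by $C=C_0(p+l\,e(\vartheta))$, with $l\ne0$. Then $g^T\nabla C=(\nabla C_0\cdot e,\ l\,\nabla C_0\cdot e^\perp)$. So Theorem~\ref{main1} applies to any planar obstacles for which $\{-d\le C_0\le0\}$ is compact and free of critical points of $C_0$.

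\subsection{Torque-limited Robot Arms}\label{robots}

Let $p$ be a vector of joint angles, $v=\dot p$, and
\[
M(p)\dot v+\Gamma(p)[v,v]+G(p)=u .
\]
The data are smooth, $M$ is the inertia matrix, and $\Gamma$ collects the Coriolis terms. Thus $\|v\|^2=v^TMv$ satisfies $\frac{\mathrm d}{\mathrm dt}\|v\|^2=2v\cdot(u-G)$. A \emph{brake} is a feedback $u=G(p)-D(p,v)v$, with $D$ smooth, symmetric and positive definite, whose values lie in a compact subset of $\operatorname{int}U$. One exists whenever $G(p)\in\operatorname{int}U$ for all $p$: take for $D$ a small multiple of $(1+|v|^2)^{-1/2}\mathbf I$.

\begin{proposition}
Let $0$ be a regular value of $C=C(p)$. Fix a brake, and let $K$ be a compact set of states from which braking keeps $C\le-d$ for some $d>0$. Then the hypotheses of Theorem~\ref{main2} hold.
\end{proposition}

\begin{proof}
The energy identity excludes finite escape. Following \cite{takegaki}, add a potential force to the brake:
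\[
u_b=G-Dv-\epsilon\nabla C .
\]
This feedback is admissible for small $\epsilon>0$. The energy $E=\frac12\|v\|^2+\epsilon C$ is proper, satisfies $\dot E=-v^TDv$, and is constant only along equilibria. By the theory of gradient systems \cite[Sec.~3.8]{hale}, the bounded complete trajectories form a compact globally asymptotically stable set $\mathcal A$, and their backward limit points are equilibria. Hence $E\le\epsilon\max C$ and $|v|=O(\sqrt\epsilon)$ on $\mathcal A$.

While $|v|\le1$, there are constants $\tau,c>0$, independent of $\epsilon$, such that
\begin{equation}\label{damp}
\tfrac{\mathrm d}{\mathrm dt}\|v\|^2\le-\tau\|v\|^2+c\epsilon^2 .
\end{equation}
Integrating from $-\infty$ gives $|v|=O(\epsilon)$ on $\mathcal A$. Put $D_0=D(p,0)$ and $z=v+\epsilon D_0^{-1}\nabla C$. On $\mathcal A$ we have $M\dot z=-D_0z+O(\epsilon^2)$ and $\dot M=O(\epsilon)$, so the same integration gives $|z|=O(\epsilon^2)$. Therefore, for small $\epsilon$,
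\[
\dot C=\nabla C\cdot v=-\epsilon\,\nabla C^TD_0^{-1}\nabla C+O(\epsilon^2)<0\qquad\text{on }\mathcal A\cap\{C=0\}.
\]
Since $\dot C$ does not depend on $u$, Assumption~\ref{backup} holds.

It remains to check $K$. Fix a small $\delta>0$. Under braking, all trajectories from $K$ have $|v|\le\delta$ at a common time $t_*$. For small $\epsilon$, the trajectories under $u_b$ are within $\delta$ of these on $[0,t_*]$. By \eqref{damp}, after a further time $O(\log(1/\epsilon))$ they have $|v|=O(\epsilon)$, and meanwhile $p$ travels a distance $O(\delta+\epsilon\log(1/\epsilon))$. Taking $\delta$ and then $\epsilon$ small, we have $C\le-d/2$ up to that time, and then $E\le O(\epsilon^2)-\epsilon d/2<0$. From then on $\epsilon C\le E<0$.
\end{proof}

\subsection{Limits of the Results}

The rank condition in Assumption~\ref{stop} cannot be omitted. For $n=1$, Proposition~\ref{gauss} applies to every barrier that vanishes at $x=2$, although conditions (a) and (b) hold.

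The penalty in Theorem~\ref{main1} must also depend on the horizon.

\begin{proposition}
Let $\dot x=u$ in the plane, with $|u|\le1$, $C=1-|x|^2$, $q=0$, $\mathbf R=\mathbf I$ and $F=|x-x_r|^2$. For every smooth penalty $ak\ge0$ that vanishes for $|x|\ge2$, there are a horizon, a reference with $3\le|x_r|\le4$, and an infeasible extremal starting on the circle $|x|=3$.
\end{proposition}

\begin{proof}
Parametrize the geodesics of the complete metric $(2+ak)|\mathrm dx|$ with unit Euclidean speed. With $\lambda=-(2+ak)\dot x$, they solve the differential equations \eqref{bvp}--\eqref{law}. A shortest geodesic joins the circle to the origin. Hence a nonempty open set of inward vectors on the circle generates geodesics that enter $\{|x|<1\}$. Almost all of them return to the circle, because the geodesic flow preserves Liouville measure, which is finite over the disc. Stop one at its first return and take $x_r=x(T_p)+\dot x(T_p)$. The terminal condition then holds.
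\end{proof}

Finally, the obstruction to continuous feedback around obstacles \cite{koditschek} persists for arbitrary extremals. Global minimization can escape obstructions of this kind \cite{kalabic}.

\begin{proposition}\label{degree}
Let $O\subset\mathbb R^n$ be bounded and open, let $z\in O$, and let $\Pi$ be a closed half-space with $z\notin\Pi$. For any cost and any $\mathcal C^1$ barrier:\\
(i) if all extremals from $\partial O$ end in $\Pi$, one of them passes through $z$;\\
(ii) if all closed-loop trajectories from $\partial O$ are in $\Pi$ at a common time $t_*$, one of them passes through $z$.
\end{proposition}

\begin{proof}
Let $\mathcal U=\mathcal C([0,T_p];U)$. Define $\Psi(x_0,u)\in\mathcal U$ by integrating the state forwards, integrating the co-state backwards, and applying \eqref{law}. This map is continuous and, for bounded $x_0$, has equi-Lipschitz values. Its fixed points in $u$ are the extremals.

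For (i), consider the compact maps
\[
(x_0,u)\mapsto\bigl(x_0-x(t)+\zeta,\ \Psi(x_0,u)\bigr)
\]
from $\bar O\times\mathcal U$ into the closed convex set $\mathbb R^n\times\mathcal U$. Their fixed points are the extremals with $x(t)=\zeta$. For $t=0$ and $\zeta=z$, the first component equals $z$, so the fixed point index \cite{granas} on $O\times\mathcal U$ is $1$.

Suppose that no extremal from $\partial O$ meets $z$. The index is then unchanged as $t$ increases to $T_p$. It remains unchanged as $\zeta$ moves along a ray from $z$ that misses $\Pi$. For distant $\zeta$ there are no fixed points, a contradiction.

For (ii), use one copy of $\mathcal U$ and of $\Psi$ for each sampling instant up to $t_*$, and let $x(t)$ be the trajectory generated by holding the first input values. The argument is the same.
\end{proof}

Apply (i) to $\dot x=(2,0)+u$, $|u|\le1$, with the unit disc as obstacle, $O=\{|x|<4\}$, $z=0$, $T_p=5$ and $\Pi=\{x_1\ge1\}$. Every point of $\partial O$ has a feasible straight trajectory, and conditions (b) and (c) of Assumption~\ref{stop} hold. Yet for every barrier, some extremal from $\partial O$ hits the center of the obstacle. So neither condition (a) nor Assumption~\ref{backup} can be replaced by the mere existence of feasible trajectories.

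By (ii), if the initial states include a surface enclosing an obstacle, the closed-loop trajectories cannot all be feasible and lie, at a common time, in a small ball around a feasible reference. Definition~\ref{safe} therefore cannot be strengthened to include uniform convergence from all of $S$.

\section{CONCLUSIONS}\label{concl}

Under Assumption~\ref{stop} or Assumption~\ref{backup}, a smooth bounded state barrier makes feasibility a property of every solution of the TPBVP that starts in the safe set. The explicit control law is retained, and no optimality test, feasible initial guess or warm start is needed. The guarantee carries over to the fast-sampled closed loop.

These are existence results, and they do not assert convergence to the reference. The barriers obtained can be steep and highly oscillatory, and we have not studied their numerical conditioning. It remains open how mild a safe barrier can be for a given horizon.

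\begin{thebibliography}{99}
\bibitem{ohtsuka} T. Ohtsuka and H. A. Fujii, ``Real-time optimization algorithm for nonlinear receding-horizon control,'' \emph{Automatica}, vol. 33, 1997.
\bibitem{pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
\bibitem{pagone} M. Pagone, M. Boggio, C. Novara, A. Proskurnikov and G. C. Calafiore, ``A barrier function approach to constrained Pontryagin-based Nonlinear Model Predictive Control,'' arXiv preprint, March 2022.
\bibitem{malisani16} P. Malisani, F. Chaplais and N. Petit, ``An interior penalty method for optimal control problems with state and input constraints of nonlinear systems,'' \emph{Optimal Control Appl. Methods}, vol. 37, 2016.
\bibitem{malisani23} P. Malisani, ``Interior point methods in optimal control,'' arXiv:2309.01425.
\bibitem{hauser} J. Hauser and A. Saccon, ``A barrier function method for the optimization of trajectory functionals with constraints,'' \emph{Proc. IEEE CDC}, 2006.
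\bibitem{graichen} K. Graichen and N. Petit, ``Incorporating a class of constraints into the dynamics of optimal control problems,'' \emph{Optimal Control Appl. Methods}, vol. 30, 2009.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{goodman} J. R. Goodman and L. J. Colombo, ``Variational obstacle avoidance with applications to interpolation problems in hybrid systems,'' arXiv:2108.13238.
\bibitem{dolgopolik} M. V. Dolgopolik, ``Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints,'' arXiv:1909.09886.
\bibitem{westenbroek} T. Westenbroek, M. Simchowitz, M. I. Jordan and S. S. Sastry, ``On the stability of nonlinear receding horizon control: A geometric perspective,'' arXiv:2103.15010.
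\bibitem{soner} H. M. Soner, ``Optimal control with state-space constraint I,'' \emph{SIAM J. Control Optim.}, vol. 24, 1986.
\bibitem{rampazzo} F. Rampazzo and R. B. Vinter, ``A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control,'' \emph{IMA J. Math. Control Inform.}, vol. 16, 1999.
\bibitem{nash} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, 1954.
\bibitem{nadirashvili} N. Nadirashvili, ``Hadamard's and Calabi--Yau's conjectures on negatively curved and minimal surfaces,'' \emph{Invent. Math.}, vol. 126, 1996.
\bibitem{gurriet} T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron and A. D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, vol. 8, 2020.
\bibitem{lsw} Y. Lin, E. D. Sontag and Y. Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
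\bibitem{takegaki} M. Takegaki and S. Arimoto, ``A new feedback method for dynamic control of manipulators,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 103, 1981.
\bibitem{hale} J. K. Hale, \emph{Asymptotic Behavior of Dissipative Systems}. Amer. Math. Soc., 1988.
\bibitem{koditschek} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol. 11, 1990.
\bibitem{kalabic} U. Kalabi\'c, R. Gupta, S. Di Cairano, A. Bloch and I. Kolmanovsky, ``MPC on manifolds with an application to the control of spacecraft attitude on SO(3),'' arXiv:1509.08567.
\bibitem{granas} A. Granas and J. Dugundji, \emph{Fixed Point Theory}. Springer, 2003.
\end{thebibliography}

\end{document}
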